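\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mu_{\mathrm{HS}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{The price of flexible de Finetti reductions in finite and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A de Finetti reduction bounds a permutation-invariant state of $n$ systems by a multiple of a mixture of i.i.d.~states. Lancien and Winter developed a flexible version, in which the mixture is weighted by a squared fidelity, and asked which assumptions allow a reduction in infinite dimension. We determine how far these tools can be improved.

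In dimension $d$ we find the best constant in the flexible reduction, exactly whenever $d$ divides $n$. For fixed $d$ it has degree $3(d^2-1)/2$ in $n$, half the known one, and the best reference measure lowers the degree to $(d-1)(2d+3)/2$. On full-rank states, the squared fidelity is the smallest monotone multiplicative weight that permits a subexponential prefactor. In infinite dimension we consider a Hamiltonian with discrete spectrum and states supported on total energy at most $nE$. The upper exponential growth rate of the best prefactor equals $E$ times the inverse temperature at which the partition function starts to converge. A subexponential reduction therefore exists if and only if the Gibbs hypothesis holds. For $s$ bosonic modes per system the best prefactor is $\exp\Theta(n^{2s/(2s+1)})$, and the lower bound survives smoothing and the discarding of half of the systems.
\end{abstract}

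\maketitle

\section{Introduction}

A de Finetti reduction allows one to analyse a permutation-invariant protocol on i.i.d.~inputs only. In exchange, every failure probability is multiplied by a prefactor, whose size decides when the method is useful. Let $\cH$ have dimension $d$ and put $D_n=\binom{n+d^2-1}{n}$. Christandl, K\"onig and Renner \cite{CKR} showed that every permutation-invariant state $\rho$ on $\cH^{\otimes n}$ obeys
\begin{equation}\label{eq:CKR}
\rho\leq D_n\int\sigma^{\otimes n}\dd\HS(\sigma),
\end{equation}
where $\HS$ is the Hilbert--Schmidt probability measure on states. Duan, Severini and Winter \cite{DSW} found a version that retains information about $\rho$. In the form given by Lancien and Winter \cite[Theorem 2.3]{LW}, it reads
\begin{equation}\label{eq:flex}
\rho\leq C\int F(\rho,\sigma^{\otimes n})^2\,\sigma^{\otimes n}\dd\mu(\sigma),
\end{equation}
with $C=D_n^3$, $\mu=\HS$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. They applied \eqref{eq:flex} to linear constraints and to separability. In \cite[Section 6]{LW} they asked what must be assumed when $\cH$ is infinite-dimensional, and gave a reduction that uses an energy cutoff and leaves some systems uncontrolled.

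Their questions about separability have recently received optimal answers, see \cite{GYZ,CEMI} and the references there. The present paper concerns the reductions themselves. The unweighted inequality \eqref{eq:CKR} has refinements based on Schur--Weyl duality or additional symmetries \cite{Hayashi,Matsuura,Nahar}, and variants for small marginals \cite{YBD}. For a class of classical convex constraints, Lami \cite[Lemma 28]{Lami} replaced the fidelity by a relative entropy weight. In infinite dimension, existing methods truncate each system \cite{RC,LGRC,LW}, or obtain a polynomial prefactor from invariance under the much larger group $U(n)$ \cite{Leverrier}. We are not aware of earlier lower bounds for \eqref{eq:flex} or for energy-constrained reductions. The closest precedent for our examples is \cite[Corollary III.9]{CKMR}, where rectangular Young diagrams show that the ordinary de Finetti theorem must depend on the dimension.

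Section \ref{sec:finite} treats the prefactor in \eqref{eq:flex}. For $\mu=\HS$ and $n=md$, we show that the best constant is exactly
\[
\binom{2n}{n}\binom{2n+d^2-1}{2n}\prod_{r=0}^{d-1}\frac{(m+r)!^2}{r!\,(2m+r)!}.
\]
For fixed $d$ and all $n$, the best constant has order $D_n^{3/2}$ (Subsection \ref{sub:exact}). Optimizing over $\mu$ gives the order $n^{(d-1)(2d+3)/2}$ (Subsection \ref{sub:measure}). For qubits, the known order $n^9$ thus becomes $n^{9/2}$ and $n^{7/2}$ respectively. Section \ref{sec:weight} treats the weight. On full-rank states it cannot be lowered without losing monotonicity or multiplicativity, while classically it can.

Section \ref{sec:infinite} answers the infinite-dimensional question for states supported on total energy at most $nE$, for a Hamiltonian $\Lambda$ with discrete spectrum. A prefactor $e^{o(n)}$ is possible exactly when $\Tr e^{-\beta\Lambda}<\infty$ for all $\beta>0$. When the density of states is stretched exponential, we find the logarithm of the best prefactor to leading order. For one bosonic mode we place it asymptotically between $1.75\,(nE)^{2/3}$ and $3.19\,(nE)^{2/3}$. The upper bounds use one universal mixture of i.i.d.~states of mean energy at most $E$, whereas the lower bounds allow any mixture, chosen with knowledge of $\rho$.

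\section{Optimal prefactors for finite-dimensional symmetric quantum systems}
\label{sec:finite}

\subsection{Reduction to irreducible representations}

We begin with notation and standard facts, for which see \cite{CKMR,Macdonald}. Logarithms are natural, and \emph{symmetric} means permutation-invariant. In this section $d=\dim\cH\geq2$, and implied constants depend on $d$ only.

Schur--Weyl duality gives $\cH^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes W_\lambda$, where $\lambda$ runs over the partitions of $n$ with at most $d$ rows. Here $(\pi_\lambda,V_\lambda)$ is an irreducible representation of $GL(\cH)$, of dimension $d_\lambda$ and with character the Schur polynomial $s_\lambda$. The space $W_\lambda$ is an irreducible representation of the symmetric group, of dimension $f_\lambda$. One has
\begin{equation}\label{eq:dims}
d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}=\frac{f_\lambda[d]_\lambda}{n!},
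\qquad [d]_\lambda:=\prod_{i=1}^d\frac{(\lambda_i+d-i)!}{(d-i)!}.
\end{equation}
Symmetric states are those of the form $\bigoplus_\lambda\rho_\lambda\otimes\Id/f_\lambda$, with $\rho_\lambda\geq0$ and $\sum_\lambda\Tr\rho_\lambda=1$. The blocks of $\sigma^{\otimes n}$ are
\[
A_\lambda(\sigma):=f_\lambda\pi_\lambda(\sigma).
\]

For a second space $\cH'$, the subspace $\Sym^n(\cH\otimes\cH')$ equals $\bigoplus_\lambda V_\lambda\otimes V'_\lambda\otimes\ket{\phi_\lambda}$, with $\phi_\lambda$ maximally entangled on $W_\lambda\otimes W_\lambda$. So its projector $P_{\Sym}$ satisfies, for $Q,Q'\geq0$,
\begin{equation}\label{eq:cauchy}
\Tr_{\cH'^{\otimes n}}\left[P_{\Sym}(Q\otimes Q')^{\otimes n}\right]=\bigoplus_\lambda s_\lambda(Q')\,\pi_\lambda(Q)\otimes\frac{\Id}{f_\lambda}.
\end{equation}
Moreover $P_{\Sym}/\Tr P_{\Sym}$ is the average of $\proj\psi^{\otimes n}$ over uniform unit vectors $\psi$. When $\dim\cH'=d$, the law of $\Tr_{\cH'}\proj\psi$ is $\HS$. Taking $Q=Q'=\Id$ therefore gives
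\begin{equation}\label{eq:moment}
\int A_\lambda\dd\HS=\frac{d_\lambda}{D_n}\Id,\qquad\text{that is,}\qquad
\int\pi_\lambda\dd\HS=\frac{[d]_\lambda}{n!\,D_n}\Id .
\end{equation}

For a probability measure $\mu$ on states, let $C_n(\mu)\in(0,\infty]$ be the least $C$ for which \eqref{eq:flex} holds for all symmetric $\rho$.

\begin{lemma}\label{lem:block}
Let $C_\lambda(\mu)$ be the least $C$ such that all unit vectors $u,v\in V_\lambda$ satisfy
\begin{equation}\label{eq:block}
|\braket uv|^2\leq C\int\bra uA_\lambda(\sigma)\ket u\,\bra vA_\lambda(\sigma)\ket v\dd\mu(\sigma),
\end{equation}
and put $a_\lambda(\mu)=d_\lambda^{-2}\int(\Tr A_\lambda)^2\dd\mu$. Then $C_n(\mu)=\max_\lambda C_\lambda(\mu)$ and $C_\lambda(\mu)\geq1/(2a_\lambda(\mu))$. If $\mu$ is unitarily invariant, then also $C_\lambda(\mu)\leq1/a_\lambda(\mu)$.
\end{lemma}

\begin{proof}
Alberti's formula $F(\rho,\tau)^2=\inf_{X>0}\Tr(\rho X)\Tr(\tau X^{-1})$ \cite{Alberti} shows that $F^2$ is concave in $\rho$. Hence it suffices to check \eqref{eq:flex} on the extreme symmetric states, which are $\rho_v=\proj v\otimes\Id/f_\lambda$ with $v\in V_\lambda$. For these, $F(\rho_v,\sigma^{\otimes n})^2=\bra vA_\lambda(\sigma)\ket v$. The inequality is trivial outside the block $\lambda$, and inside it is \eqref{eq:block}.

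For $A\geq0$ and a uniformly random unit vector $v\in V_\lambda$, the mean of $\bra vA\ket v^2$ is
\[
\frac{(\Tr A)^2+\Tr A^2}{d_\lambda(d_\lambda+1)}\leq\frac{2(\Tr A)^2}{d_\lambda^2}.
\]
Averaging \eqref{eq:block} with $u=v$ gives the lower bound. For the upper bound, two uses of Cauchy--Schwarz and then Schur's lemma give
\[
\int\bra uA_\lambda(U\sigma U^\dagger)\ket u\bra vA_\lambda(U\sigma U^\dagger)\ket v\dd U
\geq\left|\int\bra uA_\lambda(U\sigma U^\dagger)\ket v\dd U\right|^2
=\frac{(\Tr A_\lambda(\sigma))^2}{d_\lambda^2}|\braket uv|^2 ,
\]
and we integrate this over $\sigma$.
\end{proof}

\subsection{The exact constant for the Hilbert--Schmidt measure}
\label{sub:exact}

For integers $a,r,m\geq0$ define
\[
g_r(a)=\frac{r!\,(2a+r)!}{(a+r)!^2},\qquad M(m,d)=\prod_{r=0}^{d-1}g_r(m).
\]
By MacMahon's formula, $M(m,d)$ counts the plane partitions in an $m\times m\times d$ box. The next lemma will show that the rectangular diagram is the worst one. We write $2\lambda=(2\lambda_1,\dots,2\lambda_d)$.

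\begin{lemma}\label{lem:rect}
We have $1\leq g_r(a+1)/g_r(a)\leq4$. If $\lambda$ has at most $d$ rows and at least $md$ boxes, then
\[
d_{2\lambda}\prod_{i=1}^dg_{d-i}(\lambda_i)\ \geq\ \prod_{j=1}^dg_{j-1}(\lambda_j)\ \geq\ M(m,d).
\]
\end{lemma}

\begin{proof}
Put $h_l(a)=l(2a+l)/(a+l)^2$, so that $g_r(a)=\binom{2a}a\prod_{l=1}^rh_l(a)$. For $a\geq b\geq0$,
\[
\frac{h_l(b)}{h_l(a)}=\frac{(2b+l)/(b+l)}{(2a+l)/(a+l)}\cdot\frac{a+l}{b+l}\leq\frac{a+l}{b+l}\leq\frac{2(a-b)+l}{l}.
\]
With \eqref{eq:dims}, this proves the first displayed inequality:
\[
\frac{\prod_jg_{j-1}(\lambda_j)}{\prod_ig_{d-i}(\lambda_i)}=\prod_{i<j}\frac{h_{j-i}(\lambda_j)}{h_{j-i}(\lambda_i)}\leq d_{2\lambda}.
\]

Now give the box in row $j$ and column $c$ the weight
\[
w(j,c)=\frac{g_{j-1}(c)}{g_{j-1}(c-1)}=\left(1+\frac{c-1}{c+j-1}\right)\left(1+\frac{c}{c+j-1}\right)\in[1,4].
\]
It is non-increasing in $j$ and non-decreasing in $c$. Since $g_r(0)=1$, the product of the weights over $\lambda$ is $\prod_jg_{j-1}(\lambda_j)$. Over the rectangle $R=(m^d)$, with $d$ rows of length $m$, it is $M(m,d)$. Every box of $\lambda\setminus R$ lies above and to the right of every box of $R\setminus\lambda$, so its weight is at least as large. There are at least as many boxes of the first kind as of the second, and all weights are at least $1$. The second inequality follows.
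\end{proof}

\begin{theorem}\label{th:exact}
Write $n=md+t$ with $0\leq t<d$, and put $B_n=\binom{2n}nD_{2n}$. Then
\[
4^{-t}\binom dt^{-2}\frac{B_n}{M(m,d)}\ \leq\ C_n(\HS)\ \leq\ \frac{B_n}{M(m,d)}.
\]
In particular, if $d$ divides $n$ then $C_n(\HS)=B_n/M(m,d)$, and the maximally mixed state on the $SU(d)$-invariant vectors is extremal. For fixed $d$, $C_n(\HS)=\Theta(n^{3(d^2-1)/2})$.
\end{theorem}

\begin{proof}
If $v$ is a highest weight unit vector of $V_\lambda$, then $v\otimes v$ generates a copy of $V_{2\lambda}$ in $V_\lambda\otimes V_\lambda$. Hence $s_\lambda(\sigma)^2\geq s_{2\lambda}(\sigma)$ for all $\sigma\geq0$. We combine this with \eqref{eq:dims}, with \eqref{eq:moment} for $2n$ systems, and with Lemma \ref{lem:rect}:
\[
a_\lambda(\HS)=\frac{n!^2}{[d]_\lambda^2}\int s_\lambda^2\dd\HS
\geq\frac{n!^2}{[d]_\lambda^2}\cdot\frac{d_{2\lambda}[d]_{2\lambda}}{(2n)!\,D_{2n}}
=\frac{d_{2\lambda}}{B_n}\prod_ig_{d-i}(\lambda_i)\geq\frac{M(m,d)}{B_n}.
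\]
Lemma \ref{lem:block} now gives the upper bound.

For the lower bound, insert the highest weight vector as both $u$ and $v$ in \eqref{eq:block}. Since $v\otimes v\in V_{2\lambda}$, equation \eqref{eq:moment} gives
\[
\frac1{C_\lambda(\HS)}\leq f_\lambda^2\,\frac{[d]_{2\lambda}}{(2n)!\,D_{2n}}=\frac{d_\lambda^2}{B_n}\prod_ig_{d-i}(\lambda_i).
\]
Take $\lambda$ with $t$ rows of length $m+1$ and $d-t$ rows of length $m$. Then $d_\lambda=\binom dt$, and the product is at most $4^tM(m,d)$. When $t=0$, $V_\lambda$ is the trivial representation of $SU(d)$.

Finally, Stirling's formula gives $B_n=\Theta(4^nn^{d^2-3/2})$ and $g_r(m)=\Theta(4^mm^{-r-1/2})$, whence $M(m,d)=\Theta(4^nn^{-d^2/2})$.
\end{proof}

For example, the best constant for two qubits is $70$, while $D_2^3=1000$.

\begin{remark}
Apply Lemma \ref{lem:block} to $\lambda=(n)$ and the uniform measure on pure states. It shows that the best constant in the pure state reduction \cite[Proposition 2.2]{LW} lies between $\frac12\binom{n+d-1}n^2$ and $\binom{n+d-1}n^2$. So applying that reduction to a purification, as in \cite{LW}, yields $D_n^2$ but nothing below $D_n^2/2$. The order $D_n^{3/2}$ is out of its reach.
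\end{remark}

\subsection{Optimizing the reference measure}
\label{sub:measure}

The applications of \eqref{eq:flex} in \cite{LW} only use that $\mu$ is a probability measure, so we are free to choose a better one.

\begin{theorem}\label{th:measure}
For fixed $d$, $\inf_\mu C_n(\mu)=\Theta(n^{(d-1)(2d+3)/2})$, where $\mu$ may depend on $n$. This order is attained by the unitarily invariant measure $\mu_0$ whose eigenvalues are uniform on the probability simplex.
\end{theorem}

\begin{proof}
Write $x^\lambda=\prod_ix_i^{\lambda_i}$. We have $s_\lambda(x)\geq x^\lambda$ and $[d]_\lambda\leq(n+1)^{d(d-1)/2}\prod_i\lambda_i!$. The mean of $x^{2\lambda}$ over the simplex is $(d-1)!\prod_i(2\lambda_i)!/(2n+d-1)!$. Therefore
\[
\frac1{a_\lambda(\mu_0)}\leq(n+1)^{d(d-1)}\binom{2n+d-1}{d-1}\binom{2n}n\prod_i\binom{2\lambda_i}{\lambda_i}^{-1}=O\!\left(n^{d(d-1)+3(d-1)/2}\right),
\]
because $\binom{2a}a=\Theta(4^a/\sqrt{a+1})$. By Lemma \ref{lem:block} this is the upper bound.

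For the lower bound let $\epsilon=1/d^2$. Let $Y$ be the set of partitions of $n$ with at most $d$ rows such that $\lambda_i-\lambda_{i+1}\geq\epsilon n$ for $1\leq i\leq d$, where $\lambda_{d+1}=0$. Since $\epsilon\, d(d+1)/2<1$, we have $|Y|=\Omega(n^{d-1})$. Also $d_\lambda=\Theta(n^{d(d-1)/2})$ on $Y$. We claim that
\begin{equation}\label{eq:local}
\Tr A_\lambda(\sigma)=O(n^{-(d-1)/2})\quad\text{uniformly in $\lambda\in Y$ and $\sigma$.}
\end{equation}
Let $x$ be the spectrum of $\sigma$ in decreasing order. From $f_\lambda\leq n!/\prod_i\lambda_i!$ and Stirling's formula,
\[
f_\lambda x^\lambda\leq O(n^{-(d-1)/2})\,e^{-nD(\lambda/n\|x)},
\]
with $D$ the relative entropy. If $\|x-\lambda/n\|_\infty\leq\epsilon/3$, the entries of $x$ are at least $\epsilon/3$ apart, so
\[
s_\lambda(x)=\frac{\det(x_j^{\lambda_i+d-i})}{\prod_{i<j}(x_i-x_j)}\leq d!\,(3/\epsilon)^{d(d-1)/2}x^\lambda .
\]
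Otherwise we use $s_\lambda(x)\leq d_\lambda x^\lambda$, and Pinsker's inequality makes $f_\lambda s_\lambda(x)$ exponentially small. This proves \eqref{eq:local}.

Since $\sum_\lambda\Tr A_\lambda(\sigma)=1$, we get $\sum_{\lambda\in Y}a_\lambda(\mu)=O(n^{-d(d-1)-(d-1)/2})$ for every $\mu$. Some $\lambda\in Y$ thus has $a_\lambda(\mu)=O(n^{-d(d-1)-3(d-1)/2})$, and Lemma \ref{lem:block} concludes.
\end{proof}

\section{Optimality of the fidelity weight}
\label{sec:weight}

Two properties of $F^2$ transfer a constraint from $\rho$ to the mixture in \cite[Corollary 2.4]{LW}: monotonicity and multiplicativity. A smaller weight with both properties would suppress the unwanted $\sigma$ at a better exponential rate.

Call a \emph{weight} a measurable function $G$, with values in $[0,1]$, of two states on a common finite-dimensional space. It is \emph{monotone} if $G(\mathcal N(\xi),\mathcal N(\tau))\geq G(\xi,\tau)$ for all channels $\mathcal N$. It is \emph{multiplicative} if $G(\xi^{\otimes k},\tau^{\otimes k})=G(\xi,\tau)^k$ for all $k$.

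\begin{theorem}\label{th:weight}
Let $G$ be a monotone multiplicative weight and let $c_n=e^{o(n)}$. Suppose that for every $n$ and every symmetric state $\rho$ on $(\C^2)^{\otimes n}$ there is a probability measure $\mu$ with
\[
\rho\leq c_n\int G(\rho,\sigma^{\otimes n})\,\sigma^{\otimes n}\dd\mu(\sigma).
\]
Then $G(\xi,\tau)\geq F(\xi,\tau)^2$, in every dimension, whenever the support of $\xi$ is contained in that of $\tau$.
\end{theorem}

\begin{proof}
We use a known consequence of Uhlmann's theorem \cite{Uhlmann}. If $\theta,\phi$ are linearly independent unit vectors in $\C^2$ and $|\braket\theta\phi|\leq F(\xi',\tau')$, then some channel sends $\proj\theta$ to $\xi'$ and $\proj\phi$ to $\tau'$. Indeed, take purifications of $\xi',\tau'$ with maximal overlap, and tensor them with unit vectors that bring their inner product to $\braket\theta\phi$. This defines an isometry.

Let $f=F(\xi,\tau)^2>0$, and assume first that $f<1$. Put $\ell=\log(1/f)$ and choose $c\geq1$ with $\xi\leq c\tau$. Fix $\delta>0$ so small that $2\delta<e^{-\delta}$ and $2\delta c^{\delta/\ell}<1$. For large $n$, put $\eta=e^{-\delta n}$ and let $\rho$ be the pure state with vector
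\[
\sqrt{1-\eta}\,\ket0^{\otimes n}+\sqrt\eta\,\ket1^{\otimes n}.
\]
Evaluating the hypothesis on $\ket1^{\otimes n}$, we find a state $\sigma$ with $G(\rho,\sigma^{\otimes n})\,\sigma_{11}^n\geq\eta/c_n$. Both factors are at most $1$. So, for large $n$,
\[
G(\rho,\sigma^{\otimes n})\geq\eta/c_n\qquad\text{and}\qquad\sigma_{00}\leq1-e^{-2\delta}\leq2\delta .
\]
We shall convert the pair $(\rho,\sigma^{\otimes n})$ into $(\xi^{\otimes k},\tau^{\otimes k})$, with $k=\lfloor(\delta n-\log8)/\ell\rfloor$. Note that $f^k\geq8\eta$.

First apply the channel that identifies the span of $\ket0^{\otimes n},\ket1^{\otimes n}$ with $\C^2$ and resets its orthogonal complement to $\ket1$. It sends $\rho$ to $\proj\theta$, where $\ket\theta=\sqrt{1-\eta}\ket0+\sqrt\eta\ket1$. It sends $\sigma^{\otimes n}$ to a qubit state $\omega$ with $\omega_{00}\leq(2\delta)^n\leq\eta$. Let $p$ be maximal with $p\proj\theta\leq\omega$. Then $p\leq2(2\delta)^n$, and $\omega-p\proj\theta$ is singular. Thus
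\[
\omega=p\proj\theta+(1-p)\proj\phi,\qquad
|\braket\theta\phi|^2\leq\bra\theta\omega\ket\theta\leq(\sqrt{\omega_{00}}+\sqrt\eta)^2\leq4\eta .
\]

By the choice of $\delta$, $pc^k\leq1/2$ for large $n$. Hence $\tau'=(\tau^{\otimes k}-p\,\xi^{\otimes k})/(1-p)$ is a state with $\tau'\geq\tau^{\otimes k}/2$, and $F(\xi^{\otimes k},\tau')^2\geq f^k/2\geq4\eta$. So a second channel sends $\proj\theta$ to $\xi^{\otimes k}$ and $\proj\phi$ to $\tau'$, and therefore $\omega$ to $\tau^{\otimes k}$. The assumptions on $G$ give $G(\xi,\tau)^k\geq\eta/c_n$. Taking $k$-th roots and letting $n\to\infty$ yields $G(\xi,\tau)\geq f$.

If $f=1$ then $\xi=\tau$. Every pair can be sent to $(\xi,\xi)$ by a channel, so $G(\xi,\xi)=1$ by the case already treated.
\end{proof}

This excludes $F^{2+\epsilon}$ for $\epsilon>0$, as well as $(\Tr\sqrt\rho\sqrt\sigma)^2$. It also excludes $e^{-\mathbb D_a(\sigma\|\rho)}$ for \emph{every} additive quantum extension $\mathbb D_a$ of the R\'enyi divergence of order $a>1/2$ that obeys data processing.

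Monotonicity cannot be dropped from the theorem. For $\gamma\geq1$ consider
\[
G_\gamma(\rho,\sigma)=\left(\Tr\left(\sigma^{\gamma/2}\rho\,\sigma^{\gamma/2}\right)^{1/(1+\gamma)}\right)^{1+\gamma}.
\]
This is the multiplicative weight attached to the reverse sandwiched R\'enyi divergence \cite{AD} of order $\gamma/(1+\gamma)$, and $G_1=F^2$.

\begin{proposition}\label{prop:renyi}
For $\gamma\geq1$, every symmetric state $\rho$ on $(\C^d)^{\otimes n}$ satisfies
\[
\rho\leq D_n^{1+\gamma}\int G_\gamma(\rho,\sigma^{\otimes n})\,\sigma^{\otimes n}\dd\HS(\sigma).
\]
\end{proposition}

\begin{proof}
Schatten quasi-norms of index below $1$ are concave on positive operators, so $G_\gamma$ is concave in $\rho$. As in Lemma \ref{lem:block}, we may take $\rho=\rho_v$, and then $G_\gamma(\rho_v,\sigma^{\otimes n})=\bra vA_\lambda(\sigma)^\gamma\ket v$. Put $q=(1+\gamma)/2$. The operator $\int A_\lambda^q\dd\HS$ is scalar by Schur's lemma. The scalar is at least $D_n^{-q}$, by \eqref{eq:moment} and Jensen's inequality for the normalized trace. By Cauchy--Schwarz,
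\[
\int\bra uA_\lambda\ket u\bra vA_\lambda^\gamma\ket v\dd\HS\geq\left|\int\bra uA_\lambda^q\ket v\dd\HS\right|^2\geq D_n^{-1-\gamma}|\braket uv|^2. \qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{th:weight} has no classical analogue. On probability distributions $G_\gamma$ is monotone. If $T$ is the type class of $Q$, then $G_\gamma(P,Q^{\otimes n})\geq P(T)\,Q^{\otimes n}(T)^\gamma$, and $Q^{\otimes n}(T)\geq(n+1)^{-d}$. So the uniform measure on types gives a classical reduction with weight $G_\gamma$ and a polynomial prefactor.
\end{remark}

\section{Optimal reductions for infinite-dimensional systems under an energy constraint}
\label{sec:infinite}

Now let $\cH$ have an orthonormal basis $\ket0,\ket1,\dots$, and fix a Hamiltonian
\[
\Lambda=\sum_{k\geq0}E_k\proj k,\qquad 0=E_0\leq E_1\leq\cdots,\qquad E_k\to\infty .
\]
Put $Z(\beta)=\Tr e^{-\beta\Lambda}$ and $\beta_c=\inf\{\beta>0:Z(\beta)<\infty\}\in[0,\infty]$. The condition $\beta_c=0$ is known as the \emph{Gibbs hypothesis} \cite{Winter}.

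Fix $E>0$. Let $\Pi$ be the spectral projector of the total energy $\Lambda_1+\dots+\Lambda_n$ for the interval $[0,nE]$, and let $\cK_n$ be the set of symmetric states supported on the range of $\Pi$. A \emph{de Finetti state} is a state $\int\sigma^{\otimes n}\dd\nu(\sigma)$, with $\nu$ a probability measure. We compare two prefactors:
\begin{itemize}
\item $\kappa_n$ is the infimum of the $C$ such that each $\rho\in\cK_n$ satisfies $\rho\leq C\omega$ for some de Finetti state $\omega$, which may depend on $\rho$.
\item $\bar\kappa_n$ is the same infimum when one $\omega$ must serve for all $\rho\in\cK_n$, and $\nu$ must be concentrated on $\{\sigma:\Tr\Lambda\sigma\leq E\}$.
\end{itemize}
Clearly $1\leq\kappa_n\leq\bar\kappa_n$. Any reduction for $\cK_n$ with a weight at most $1$ also has a prefactor at least $\kappa_n$.

\subsection{An energy-constrained post-selection lemma}

The upper bound comes from inserting Gibbs weights into the argument of \cite{CKR}, with separate temperatures for the system and its purification.

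\begin{proposition}\label{prop:upper}
For all $\beta,\beta'>0$,
\[
\log\bar\kappa_n\leq(\beta+\beta')nE+\Sigma+1+\log(n^2+1),\qquad
\Sigma:=\sum_{i\geq0}\sum_{j=0}^{n-1}\log\sum_{t=0}^ne^{-t(\beta E_i+\beta'E_j)}.
\]
\end{proposition}

\begin{proof}
Let $\bar\cH$ be spanned by the $\ket i$ with $E_i\leq nE$. It is finite-dimensional, and $\bar\cH^{\otimes n}$ contains the range of $\Pi$. Let $\cH'$ be spanned by $\ket0,\dots,\ket{n-1}$. Put $Q=e^{-\beta\Lambda}$ on $\bar\cH$, $Q'=e^{-\beta'\Lambda}$ on $\cH'$, and $R=(Q\otimes Q')^{1/2}$.

The operator $X=P_{\Sym}(Q\otimes Q')^{\otimes n}$ is proportional to $\int(R\proj\psi R)^{\otimes n}\dd\psi$. So $\omega=\Tr_{\cH'^{\otimes n}}X/\Tr X$ is a de Finetti state. Its components $\sigma$ almost surely have $\sigma_{00}>0$. Also $\Tr X$ is the sum of all monomials of degree $n$ in the eigenvalues of $Q\otimes Q'$, which gives $\Tr X\leq e^\Sigma$.

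Write $\Pi=\bigoplus_\lambda\Pi_\lambda\otimes\Id$. The blocks of any $\rho\in\cK_n$ satisfy $\rho_\lambda\leq\Pi_\lambda\leq e^{\beta nE}\pi_\lambda(Q)$. The least total energy on $V_\lambda$ is $\sum_i\lambda_iE_{i-1}$, that of the highest weight vector. If $\Pi_\lambda\neq0$ it is at most $nE$. As $\lambda$ has at most $n$ rows, we then have
\[
s_\lambda(Q')\geq\prod_ie^{-\beta'\lambda_iE_{i-1}}\geq e^{-\beta'nE}.
\]
Comparing with \eqref{eq:cauchy}, we obtain
\begin{equation}\label{eq:first}
\rho\leq e^{(\beta+\beta')nE+\Sigma}\,\omega .
\end{equation}

It remains to impose the energy constraint on the components $\sigma$ of $\omega$. Let $K=\lfloor n\Lambda/E\rfloor$ on $\bar\cH$. Let $P_w$ be the projector for the eigenvalue $w$ of $K_1+\dots+K_n$, and put $P=\sum_{w=0}^{n^2}P_w$. Then $\Pi\leq P$, so we may replace $\omega$ by $P\omega P$ in \eqref{eq:first}.

The function $z(t)=\Tr\sigma e^{-t(K-n)}$ is strictly convex and tends to infinity as $t\to\infty$, because $\sigma_{00}>0$. At its minimizer on $[0,\infty)$ we have $z(t)\leq1$ and $z'(t)\geq0$. The state $\tau=e^{-t(K-n)/2}\sigma e^{-t(K-n)/2}/z(t)$ therefore satisfies $\Tr K\tau\leq n$, and
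\[
P_w\tau^{\otimes n}P_w=z(t)^{-n}e^{t(n^2-w)}P_w\sigma^{\otimes n}P_w\geq P_w\sigma^{\otimes n}P_w\qquad(w\leq n^2).
\]
The pinching inequality \cite[Lemma 2.1]{LW} gives
\[
P\sigma^{\otimes n}P\leq(n^2+1)\sum_{w=0}^{n^2}P_w\sigma^{\otimes n}P_w\leq(n^2+1)\int_0^{2\pi}\tau_\varphi^{\otimes n}\,\frac{\mathrm d\varphi}{2\pi},
\qquad\tau_\varphi=e^{i\varphi K}\tau e^{-i\varphi K}.
\]
Since $\Lambda\leq E(K+1)/n$, we have $\Tr\Lambda\tau_\varphi\leq E(n+1)/n$. So $\tilde\tau_\varphi=(n\tau_\varphi+\proj0)/(n+1)$ has mean energy at most $E$, and $\tau_\varphi^{\otimes n}\leq e\,\tilde\tau_\varphi^{\otimes n}$. None of these choices depends on $\rho$.
\end{proof}

\subsection{Low-energy states that no i.i.d.~state imitates}

The singlets that were extremal in Theorem \ref{th:exact} also provide the lower bound. Let $m,d\geq1$ and $L=md\leq n$. For $I\subset[n]$ with $|I|=L$, let $S_I$ project onto the block $\lambda=(m^d)$ of $\mathrm{Span}\{\ket1,\dots,\ket d\}^{\otimes I}$. Define
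\[
T=\sum_{|I|=L}S_I\otimes\proj0^{\otimes I^c},\qquad\varrho^{(n)}_{m,d}=\frac T{\Tr T}.
\]
The summands are mutually orthogonal, so $T$ is a projector. In the symmetric state $\varrho^{(n)}_{m,d}$, each of the levels $1,\dots,d$ is occupied exactly $m$ times. Its total energy is thus exactly $m(E_1+\dots+E_d)$.

\begin{proposition}\label{prop:lower}
Every state $\sigma$ on $\cH$ satisfies $\Tr T\sigma^{\otimes n}\leq(m/d)^{md}$. Consequently, if $md\leq n$ and $m(E_1+\dots+E_d)\leq nE$, then
\[
\log\kappa_n\geq md\log(d/m).
\]
\end{proposition}

\begin{proof}
If a diagram $\lambda$ has $t$ boxes and at most $m$ columns, its transpose $\lambda'$ occurs in $(\C^m)^{\otimes t}$. Hence
\begin{equation}\label{eq:columns}
f_\lambda=f_{\lambda'}\leq m^t .
\end{equation}
Let $\hat\sigma$ be the compression of $\sigma$ to the levels $1,\dots,d$, and let $p=\Tr\hat\sigma$. Then $s_{(m^d)}(\hat\sigma)=(\det\hat\sigma)^m\leq(p/d)^L$ and $\sigma_{00}\leq1-p$. It follows that
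\[
\Tr T\sigma^{\otimes n}\leq\binom nL(1-p)^{n-L}\,m^L\left(\frac pd\right)^L\leq\left(\frac md\right)^L .
\]
The second claim holds because $\varrho^{(n)}_{m,d}\in\cK_n$ and $\Tr T\varrho^{(n)}_{m,d}=1$.
\end{proof}

\subsection{Growth of the optimal prefactor}

We can now compare the two bounds.

\begin{theorem}\label{th:energy}
For every $E>0$, the following statements hold for $\kappa_n$, and also with $\bar\kappa_n$ in its place.
\begin{enumerate}
\item[(i)] $\limsup_{n\to\infty}\frac1n\log\kappa_n=\beta_cE$. In particular, $\kappa_n=e^{o(n)}$ if and only if the Gibbs hypothesis holds.
\item[(ii)] If $E_k\sim b(\log k)^p$ with $b>0$ and $p>1$, then
\[
\log\kappa_n\sim c_p\,\frac{nE}{b(\log n)^{p-1}},\qquad c_p=\max_{1/2\leq x\leq1}\frac{2x-1}{x^p}.
\]
\item[(iii)] If $E_k\sim bk^{1/s}$ with $b,s>0$, then
\[
\frac{2s+1}e\left(1+\frac1s\right)^{\frac{2s}{2s+1}}-o(1)\ \leq\ \frac{\log\kappa_n}{(nE/b)^{\frac{2s}{2s+1}}}\ \leq\ (2s+1)\left(\frac{\zeta(2s+1)\Gamma(s+1)^2}{s^{2s}}\right)^{\frac1{2s+1}}+o(1).
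\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we bound $\kappa_n$ from below by Proposition \ref{prop:lower}, and $\bar\kappa_n$ from above by Proposition \ref{prop:upper}. Put $Z_n(\beta')=\sum_{j<n}e^{-\beta'E_j}$, and let $d_0$ be the multiplicity of the energy $0$.

(i) Let $0<\beta<\beta_c$. Infinitely many $d$ satisfy $\log d\geq\beta E_d$, since otherwise $Z$ would be finite on $(\beta,\infty)$. For such a $d$, large enough, take $m=1$ and $n=\lceil dE_d/E\rceil\geq d$. Then $\log\kappa_n\geq d\log d\geq\beta E(n-1)$, which proves the lower bound.

Now let $\beta>\beta_c$ and $\beta'>0$. Apart from at most $d_0^2$ of them, the numbers $e^{-\beta E_i-\beta'E_j}$ are bounded by some $q<1$. So
\[
\Sigma\leq d_0^2\log(n+1)+\frac{Z(\beta)Z_n(\beta')}{1-q}.
\]
This is $o(n)$, because $E_j\to\infty$ implies $Z_n(\beta')=o(n)$. We then let $\beta\to\beta_c$ and $\beta'\to0$.

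(ii) Fix $1/2<x<1$, and take $d=\lceil n^x\rceil$ and $m=\lfloor nE/(dE_d)\rfloor$. Then $md\sim nE/(bx^p(\log n)^p)=o(n)$ and $\log(d/m)\sim(2x-1)\log n$. Optimizing over $x$ gives the lower bound.

For $0\leq y\leq1$ one has $\log\sum_{t=0}^ny^t\leq2y\log(n+1)$, as is seen by treating $y\leq1/2$ and $y>1/2$ separately. Hence $\Sigma\leq2\log(n+1)Z(\beta)Z_n(\beta')$. Choose $(\beta,\beta')=(u,u')/(b(\log n)^{p-1})$, with $u,u'>0$ fixed. Given $0<\epsilon<1$, every $k$ beyond a threshold independent of $n$ satisfies, on writing $k=n^y$,
\[
e^{-\beta E_k}\leq k^{-1-\epsilon}\,n^{(1+\epsilon)y-(1-\epsilon)uy^p}.
\]
Summing over $k$ and then letting $\epsilon\to0$, we get $Z(\beta)\leq n^{\Phi(u)+o(1)}$ and likewise $Z_n(\beta')\leq n^{\Phi_1(u')+o(1)}$, where
\[
\Phi(u)=\max_{y\geq0}\,(y-uy^p),\qquad\Phi_1(u')=\max_{0\leq y\leq1}(y-u'y^p).
\]
We can arrange $u+u'=c_p$ and $\Phi(u)+\Phi_1(u')\leq1$, as follows. The function $(2x-1)/x^p$ increases up to $x=p/(2p-2)$ and decreases afterwards. If $p\geq2$, then $c_p$ is its maximum over all $x>0$, and $u=u'=c_p/2$ makes both terms at most $1/2$. If $p\leq2$, then $c_p=1$, and $u=1/p$, $u'=1-1/p$ give $\Phi(u)=1-1/p$, $\Phi_1(u')=1/p$. Since $\Phi$ is strictly decreasing, an arbitrarily small increase of $u$ makes $\Sigma\leq n^{1-\Omega(1)}$. The upper bound follows.

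(iii) Rescaling $\Lambda$ and $E$, we may assume $b=1$. Put $c=e^{-(2s+1)}$ and $m=\lfloor cd\rfloor$, and take the largest $d$ with $m(E_1+\dots+E_d)\leq nE$. Then $\frac s{s+1}c\,d^{2+1/s}\sim nE$ and $md=o(n)$. Moreover
\[
md\log(d/m)\sim(2s+1)\,c\,d^2\sim\frac{2s+1}e\left(\frac{s+1}s\,nE\right)^{2s/(2s+1)},
\]
which is the lower bound.

For the upper bound take $\beta'=\beta$. Expanding $-\log(1-y)$ in powers of $y$ gives
\[
\Sigma\leq d_0^2\log(n+1)+\sum_{t\geq1}\frac{Z(t\beta)^2-d_0^2}t .
\]
Comparison with an integral shows that $Z(\beta)\sim\Gamma(s+1)\beta^{-s}$ as $\beta\to0$, while $Z(\beta)-d_0$ decays exponentially as $\beta\to\infty$. So $\beta^{2s}(Z(\beta)^2-d_0^2)$ is bounded on $(0,\infty)$. By dominated convergence, the series is $(A+o(1))\beta^{-2s}$ as $\beta\to0$, with $A=\zeta(2s+1)\Gamma(s+1)^2$. The choice $\beta=(sA/(nE))^{1/(2s+1)}$ gives the stated constant.
\end{proof}

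Case (iii) contains $s$ bosonic modes with the total photon number as Hamiltonian, for which $b=(s!)^{1/s}$. For one mode the two constants are $3\cdot2^{2/3}/e>1.75$ and $3\zeta(3)^{1/3}<3.19$. Their ratio tends to $1$ as $s\to\infty$. In particular, permutation symmetry and an energy bound cannot give a polynomial prefactor like the one obtained from $U(n)$ symmetry in \cite{Leverrier}. Case (ii) describes a stretched exponential density of states, such as that of a free field in a box.

\begin{remark}
Both the role of the Gibbs hypothesis and the exponent $2/3$ for $\kappa_n$ are quantum effects. The uniform distribution on a type class with $r$ occupied levels is at most $\binom{n+r-1}n$ times an i.i.d.~distribution. The energy bound forces $E_0+\dots+E_{r-1}\leq nE$, so $r=o(n)$. With a state-dependent mixture, diagonal states therefore cost $e^{o(n)}$ for every $\Lambda$, and $\exp O(\sqrt n\log n)$ for one mode.
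\end{remark}

\subsection{Smoothing, discarding and defects}

The reduction of \cite[Section 6]{LW} allows a small error, discards some systems, and leaves some others uncontrolled. Our example withstands all three relaxations. A \emph{de Finetti state with $r$ defects} is a mixture of states $\varepsilon_J\otimes\sigma^{\otimes J^c}$, where $|J|\leq r$ and $\varepsilon_J$ is any state on $\cH^{\otimes J}$.

\begin{proposition}\label{prop:robust}
Let $d\geq60m$, $L=md\leq N$ and $N/2\leq n\leq N$. Let $\varrho'$ be the marginal of $\varrho^{(N)}_{m,d}$ on $n$ systems. Suppose that $\tilde\rho\geq0$ satisfies $\|\tilde\rho-\varrho'\|_1\leq1/2$, and that $\tilde\rho\leq C\omega$ for a de Finetti state $\omega$ with at most $L/8$ defects. Then $C\geq\frac12e^{L/8}-1$.
\end{proposition}

\begin{proof}
Let $P=\Id-\proj0$. For $I\subset[N]$, let $R_I$ project onto those blocks of $(P\cH)^{\otimes I}$ whose diagrams have at most $m$ columns. By the branching rule, restricting to a smaller symmetric group only removes boxes. So
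\begin{equation}\label{eq:branch}
R_I\leq R_{I'}\otimes P^{\otimes I\setminus I'}\qquad(I'\subset I).
\end{equation}
Consider the projector
\[
T'=\sum_{I\subset[n],\ |I|\geq L/4}R_I\otimes\proj0^{\otimes[n]\setminus I}.
\]
In $\varrho^{(N)}_{m,d}$ the excited systems form a uniformly random set $I$ of size $L$, and $S_I\leq R_I$. By \eqref{eq:branch}, the test $T'$ is passed whenever $|I\cap[n]|\geq L/4$. This hypergeometric variable has mean at least $L/2$, so Hoeffding's inequality \cite{Hoeffding} gives $\Tr T'\varrho'\geq1-e^{-L/8}$. Hence $\Tr T'\tilde\rho\geq\frac12-e^{-L/8}$.

Next let $|J|\leq L/8$. Again by \eqref{eq:branch},
\[
T'\leq\Id_J\otimes\sum_{I\subset J^c,\ |I|\geq L/8}R_I\otimes\proj0^{\otimes J^c\setminus I}.
\]
Let $x$ be the spectrum of $P\sigma P$, and let $p=\sum_ix_i=1-\sigma_{00}$. The dual Cauchy identity \cite[I.4]{Macdonald} says that $\sum_{\lambda\vdash t}s_\lambda(x)s_{\lambda'}(1^m)$ is the coefficient of $y^t$ in $\prod_i(1+x_iy)^m$. This coefficient is at most $(mp)^t/t!$. Also $s_{\lambda'}(1^m)\geq1$ when $\lambda_1\leq m$. With \eqref{eq:columns}, we find for $|I|=t\geq L/8$ that
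\[
\Tr R_I\sigma^{\otimes I}=\sum_{\lambda\vdash t,\ \lambda_1\leq m}f_\lambda s_\lambda(x)\leq\frac{m^{2t}p^t}{t!}\leq\left(\frac{8em}d\right)^tp^t\leq e^{-L/8}p^t ,
\]
since $8e^2<60$. Multiplying by $(1-p)^{|J^c|-t}$ and summing over $I$ gives $\Tr T'(\varepsilon_J\otimes\sigma^{\otimes J^c})\leq e^{-L/8}$. Therefore $\frac12-e^{-L/8}\leq Ce^{-L/8}$.
\end{proof}

\begin{corollary}\label{cor:robust}
Let $E_k\sim bk^{1/s}$ and $E>0$. There is $c>0$ such that, for large $n$ and $n\leq N\leq2n$, some symmetric state on $\cH^{\otimes N}$ of total energy at most $nE$ has the following property. If $\tilde\rho\geq0$ is within $1/2$ in trace norm of its marginal on $n$ systems, and $\tilde\rho\leq C\omega$ for a de Finetti state $\omega$ with at most $c\,n^{2s/(2s+1)}$ defects, then $\log C\geq c\,n^{2s/(2s+1)}$.
\end{corollary}

\begin{proof}
Take $d=60m$, with $m$ maximal subject to $mdE_d\leq nE$. Then $L=\Theta(n^{2s/(2s+1)})$, and Proposition \ref{prop:robust} applies.
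\end{proof}

\begin{remark}
In \cite[Section 6.2]{LW}, the energy cutoff retains at most $n^\gamma$ levels with $\gamma<1/2$. About $n^\alpha$ systems are tested, with $2/3<\alpha<1$, and as many defects are allowed. The resulting prefactor is $\exp O((n^\alpha+n^{2\gamma})\log n)$. Suppose that $\lfloor n^\gamma\rfloor$ levels are retained, and take $d=\lfloor n^\gamma\rfloor-1$ and $m=\lfloor d/60\rfloor$. Our state then passes the energy test with certainty. For $\alpha<2\gamma\leq1$, Proposition \ref{prop:robust} forces a prefactor $\exp\Omega(n^{2\gamma})$. So the term $n^{2\gamma}$ is optimal up to the logarithm whenever it dominates, and $\gamma<1/2$ is necessary for a subexponential prefactor.
\end{remark}

\section{Conclusion and outlook}

We have found the limits of the three ingredients of the flexible de Finetti reduction. In fixed dimension the degree of its prefactor can be halved, and a change of measure lowers it by a further $(d-1)d/2$. The weight is already the smallest monotone multiplicative one on full-rank states. This last statement concerns a weight that serves all symmetric states at once, and leaves room for stronger reductions tailored to one constraint.

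In infinite dimension, a total energy bound yields a subexponential reduction exactly under the Gibbs hypothesis. For one bosonic mode, the obstruction is a singlet formed by about $n^{2/3}$ of the systems on about $n^{1/3}$ levels.

Two constants remain undetermined. One is $C_n(\HS)$ when $d$ does not divide $n$, which Theorem \ref{th:exact} gives up to a factor depending only on $d$. The other is the leading constant in Theorem \ref{th:energy}(iii). We have not shown that $\log\kappa_n/(nE)^{2/3}$ converges for one mode, and it would be interesting to know how much non-rectangular diagrams improve the lower bound.

\end{document}
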